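# Oblique Trees for ReLU Networks: The Optimal Depth for Every Architecture of Width at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can be rewritten exactly as an oblique decision tree that tests every neuron in turn. We determine how shallow an exact tree can be, in the worst case over real weights and up to absolute constants, for every fully connected architecture whose hidden widths are at least three. For input dimension $p$ and $L$ hidden layers of width $w\ge\max\{p,3\}$, the optimal depth is

$$\Theta\big(Lp\log(2w/p)+\min\{Lw,\;p\log 2p\}\big).$$

The first term is the logarithm of the largest possible number of linear regions. The second is a geometric cost that counting regions does not detect. We prove that a single layer can force this cost, and that a deep network pays it only once. The upper bound is an existence result, and we give no efficient construction of the tree.

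## Contents

A. Introduction and main results
B. Deriving the layered arrangement
C. One family of input classes controls all the layers
D. Proof of Theorem 1
E. Proof of Theorem 2
F. Proof of Theorem 3
G. Implementation Detail

## A Introduction and main results

The expressivity analysis of the Polyhedron Attention Module (PAM) rests on converting a ReLU network into an oblique tree [1, Appendixes B and E]. That conversion spends one level of the tree on each neuron, as do those of [2, 3]. The depth of the tree is the number of conditions in the explanation of a prediction, and in PAM it also bounds the order of the interactions. We ask how much of this depth is needed.

An *oblique tree* is a binary tree whose internal nodes test affine inequalities in $\mathbf x\in\mathbb R^p$ and whose leaves hold affine functions. Its *depth* is the largest number of tests on a path. It *computes* $f$ if it agrees with $f$ at every input. We consider fully connected ReLU networks with hidden widths $n_1,\dots,n_L$ and an affine output layer. Logarithms are natural unless a base is shown, and all implied constants are absolute.

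**Theorem 1.** *Every such network, with any real weights and any number of outputs, is computed by an oblique tree of depth*
$$O\Big(p\log 2p+\sum_{\ell=1}^L p\log(1+n_\ell/p)\Big).$$

**Theorem 2.** *For all $p,m\ge1$ there is a sum of at most $m$ ReLUs of affine functions that requires depth $\Omega(\min\{m,p\log 2p\})$ on $[-1,1]^p$. This holds even if the leaves may hold arbitrary polynomials.*

For a general architecture, let $r_\ell=\min\{p,n_1,\dots,n_{\ell-1}\}$ and

$$H=\sum_{\ell=1}^L r_\ell\log(1+n_\ell/r_\ell),\qquad G=\max_{1\le\ell\le L}\min\{n_1+\dots+n_\ell,\ r_\ell\log 2r_\ell\}.\tag{1}$$

**Theorem 3.** *Suppose that every $n_\ell\ge3$. The largest depth required by a scalar-output network of this architecture is $\Theta(H+G)$.*

The quantity $H$ is the order of the logarithm of the largest number of linear regions [4, 5]. Theorem 3 shows that this information bound is not always attainable. One layer of width $p\log p$ has $H=\Theta(p\log\log p)$, yet it can require depth $\Omega(p\log p)$. The loss does not accumulate: $L$ such layers require only $O(p\log p+Lp\log\log p)$.

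**Earlier work.** For one layer, the problem is point location among $m$ hyperplanes by a linear decision tree. Depth polynomial in $p$ and $\log m$ goes back to Meyer auf der Heide [6] and Meiser [7]. Ezra and Sharir [8] obtained $\tilde O(p^2\log m)$. Hopkins, Kane, Lovett and Mahajan [9] obtained randomized zero-error trees of expected depth $O(p\log^2p\log m)+p^{1+o(1)}$. These works compare their bounds with the cell-counting lower bound.

For one layer, Theorem 3 gives $\Theta(\min\{m,p\log 2m\})$ for deterministic trees. This exceeds the counting bound by an unbounded factor when $m/p\to\infty$ and $m=p^{1+o(1)}$. It also means that Theorem 1 cannot be obtained by adding up worst-case point location bounds over the layers.

Several ideas in the proofs are borrowed.

- Weighted searching, which pays the logarithm of the number of outcomes only once, is due to Fredman [10].
- Inferring signs from a sample follows Kane, Lovett and Moran [11], and Lemma 4 adapts the sampling method of Clarkson and Shor [12].
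- Grouping variables by the sizes of basis coefficients resembles the layering in [13].
- Theorem 2 uses Gluskin's method of random polytopes and nets [14].

## B Deriving the layered arrangement

Let $d=p+1$ and replace $\mathbf x$ by $x=(\mathbf x,1)$. Once a sign is assigned to every neuron in layers $1,\dots,\ell-1$, the pre-activations of layer $\ell$ are linear forms in $x$. They give a *list* of $n_\ell$ vectors in $\mathbb R^d$, one list for each assignment. Reading the signs of $\langle a,x\rangle$ layer by layer gives the *pattern* of $x$.

Let $n$ be the maximum of $d$, $\sum_\ell n_\ell$ and a sufficiently large absolute constant. Put

$$E=d\log n+\sum_\ell d\log(1+n_\ell/d).\tag{2}$$

Since $\log(1+\sum t_\ell)\le\sum\log(1+t_\ell)$, the quantity $E$ is at most a constant times the bound in Theorem 1. The usual count of cells in an arrangement shows that there are $e^{O(E)}$ patterns. We also use the standard fact that $n^{O(1)}$ affine functions on $\mathbb R^d$ have $n^{O(d)}$ sign vectors, zeros included.

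**Proposition 1.** *Let $X\subset\mathbb R^d$ be finite. Consider any system of lists of sizes $n_1,\dots,n_L$ in which every $d$ vectors of one list are independent and no vector is orthogonal to a point of $X$. Then a tree of linear tests of depth $O(E)$ finds the pattern of every $x\in X$.*

This proposition implies Theorem 1. Take increasing finite sets $X_j$ whose union is dense in $\mathbb R^p\times\{1\}$. Perturb the lists so that they satisfy the hypotheses on $X_j$, without changing the sign of any nonzero value on $X_j$. By induction over the layers, the perturbed pattern marks every nonzero pre-activation correctly. Hence the affine map that the original network assigns to this pattern gives the correct output.

We thus have trees of depth $O(E)$ that are correct on $X_j$ and have labels from a fixed finite set. Normalize the test vectors, and pass to a subsequence along which the shape and labels are constant and the tests converge. The limit tree is correct on a dense set. Remove every test that leaves one child with empty interior. Each remaining leaf is convex and has nonempty interior, so continuity makes the tree correct everywhere.

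Sections C and D prove Proposition 1.

## C One family of input classes controls all the layers

Call a layer *large* if $n_\ell>d$. We identify its neurons with the vectors of the list that applies to the input under consideration. Fix

$$K=n^7,\qquad M=n^{10},\qquad y_a(x)=|\langle a,x\rangle|,\qquad u_a=\log y_a .$$

For a basis $B$ in the list and $a\notin B$, write $a=\sum_{b\in B}c^B_{ab}\,b$. Every coefficient is nonzero and is, up to sign, a ratio of two determinants. Define the *slack*

$$s^B_{ab}=u_a-u_b-\log|c^B_{ab}|.\tag{3}$$

A large slack means that the term of $b$ contributes little to $\langle a,x\rangle$.

For $B\subseteq T$, let $\Gamma(B,T)$ be the complete bipartite graph between $T\setminus B$ and $B$, with the slacks as edge weights. We call $B$ a *$\kappa$-basis of $T$ at $x$* if all these slacks are at least $-\kappa$.

**Lemma 2.** *Let $B,B'$ be $K$-bases of $T$ at $x$, and let $U\subseteq T$. If all edges of $\Gamma(B,T)$ between $U$ and $T\setminus U$ have slack at least $\theta$, then all such edges of $\Gamma(B',T)$ have slack greater than $\theta-3K$. Consequently, the ends of an edge of $\Gamma(B',T)$ with slack at most $\theta$ are joined in $\Gamma(B,T)$ by a path with slacks at most $\theta+3K$.*

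**Proof:** Let $Q$ express the vectors $a/y_a$, $a\in T$, in the basis $\{b/y_b\}_{b\in B}$, and define $Q'$ likewise for $B'$. Their entries are at most $e^K$ in absolute value. Let $P$ consist of the rows $B'$ of $Q$. Then $Q'=QP^{-1}$, and $P^{-1}$ consists of the rows $B$ of $Q'$.

For any of these matrices write $[Q]=JQ-QJ$, where each $J$ is diagonal with entries $1$ on $U$ and $-1$ elsewhere. We have

$$[Q']=[Q]P^{-1}-Q'[P]P^{-1}.$$

The entries of $[Q]$ and $[P]$ are at most $2e^{-\theta}$ in absolute value. So the entries of $Q'$ across the cut are at most $2d^2e^{2K-\theta}<e^{3K-\theta}$. For the last assertion, let $U$ be the set reachable from one end by such paths. □

### C.1 Reference bases

For each $x\in X$, choose a basis $B^*$ among the vectors of **all** its large layers to maximize $|\det B^*|/\prod_{b\in B^*}y_b$. Expand any of these vectors $a$ in $B^*$. By Cramer's rule each term is at most $y_a$ in absolute value, and the largest is at least $y_a/d$. Let $\tilde u_a$ be the logarithm of the largest absolute term, so that $u_a-\log d\le\tilde u_a\le u_a$. Define $\tilde s$ by Eq. 3 with $\tilde u$ in place of $u$. Then $|\tilde s-s|\le\log d$.

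For a set $T$ of at least $d$ neurons in one layer, let $B(T,x)\subseteq T$ maximize

$$\varphi_B=\log|\det B|-\sum_{b\in B}\tilde u_b,$$

with ties broken by a fixed order on bases. Exchanging one element shows that $\tilde s\ge0$ on $\Gamma(B(T,x),T)$. In particular, $B(T,x)$ is a $(\log d)$-basis of $T$ at $x$.

Write $B=B(T,x)$. A neuron $a$ of the layer is *covered* by $T$ at $x$ if $a\in B$, or if both of the following hold:

- $\tilde s^B_{ab}\ge0$ for every $b\in B$.
- Any distinct $b,b'\in B$ are joined in $\Gamma(B,T)$ by a path whose $\tilde s$-weights are at most $\max\{\tilde s^B_{ab},\tilde s^B_{ab'}\}$.

Let $V(T,x)$ be the set of uncovered neurons. Every element of $T$ is covered.

There is a *core* $C\subseteq T$ of size at most $2d$ such that

$$C\subseteq T'\subseteq T\quad\Longrightarrow\quad V(T',x)=V(T,x).\tag{4}$$

To construct it when $T\neq B$, give each pair $b,b'\in B$ the weight $\min_{a\in T\setminus B}\max\{\tilde s^B_{ab},\tilde s^B_{ab'}\}$. Take $B$ together with neurons attaining the weights of a minimum spanning tree. Any $T'$ containing these has the same reference basis and the same bottleneck distances on it. When $T=B$, take $C=B$.

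**Lemma 3.** *In each large layer fix a family $\mathcal T$ of at most $n^2$ sets of neurons, each of size at least $d$. Then $X$ splits into $e^{O(E)}$ types, on each of which the following are constant: the pattern, the bases $B(T,x)$ for $T\in\mathcal T$, and the signs and relative order of all the numbers $\tilde s^{B(T,x)}_{ab}$. In particular, every $V(T,x)$ is constant on a type.*

**Proof:** Fix the pattern, the basis $B^*$ and the largest term in each expansion. There are $e^{O(E)}n^{O(d)}$ choices. Each $\tilde u_a$ is now a constant plus one coordinate of $\xi=(u_b)_{b\in B^*}\in\mathbb R^d$. Thus $\varphi_B=\text{const}-\langle m_B,\xi\rangle$ with $m_B\in\{0,\dots,d\}^d$.

We claim that the tuple of maximizers $(B_T)$, over all layers and all $T$, is determined by $\sum_Tm_{B_T}$. Suppose $\xi$ and $\xi'$ give tuples $(B_T)$ and $(B'_T)$ with the same sum. Then $\sum_T(\varphi_{B_T}-\varphi_{B'_T})$ is constant. Each summand is nonnegative at $\xi$ and nonpositive at $\xi'$, so each vanishes at both points. The tie-breaking rule gives $B_T=B'_T$.

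There are therefore $n^{O(d)}$ tuples. Once the tuple is fixed, the remaining data are signs of $n^{O(1)}$ affine functions of $\xi$. □

**Lemma 4.** *In every large layer there is a chain $T_0\subseteq\dots\subseteq T_I$, with $I=\lceil\log_2(n_\ell/d)\rceil$, $|T_0|=d<|T_1|$ and $T_I$ the whole layer, such that for every $x\in X$,*

$$\sum_{\text{large layers}}\ \sum_{i<I}\big(d+|V(T_i,x)\cap T_{i+1}|\big)=O(E).\tag{5}$$

**Proof:** In each large layer, let $T_0$ be the first $d$ neurons. For $1\le i\le I$, take independent random sets $Z_i^-,Z_i^+$, each containing each neuron independently with probability $q_i=2^{i-I}$. Put $Z_i=Z_i^-\cup Z_i^+$. Let $T_i$ consist of the first $d+1$ neurons and $Z_1,\dots,Z_i$. Define $T_i^-$ in the same way from the sets $Z^-$.

Let $S$ be the sum of $I$ over the large layers, so that $dS=O(E)$. Since $\mathbb E|Z_1|\le4d$, the terms with $i=0$ total $O(E)$ with probability at least $3/4$. Below, sums run over the large layers and $1\le i<I$.

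Let $\mathcal B$ be the event that $\sum|V(T_i,x)\cap Z_{i+1}|\ge t+2dS$ for some $x$. Let $\mathcal E$ be the event that, for some $x$, the sets $V_i=V(T_i^-,x)$ satisfy

$$V_i\cap Z_i^+=\varnothing\ \text{ for all }i,\qquad \sum|V_i\cap Z_{i+1}^+|\ge t/2.$$

Condition on sets $Z_i$ for which $\mathcal B$ holds, and fix a witness $x$. The memberships $a\in Z_i$ are independently assigned to $Z_i^-$, $Z_i^+$ or both, and each side has probability at least $1/2$. At most $2dS$ memberships are needed to put all the cores into the sets $T_i^-$. With probability at least $2^{-2dS}$, they all lie on the minus side. Independently, with probability at least $1/2$, at least half of $t$ other counted memberships lie on the plus side. By Eq. 4, these two events imply $\mathcal E$. Hence $\Pr(\mathcal E)\ge2^{-2dS-1}\Pr(\mathcal B)$.

Now condition on the sets $Z_i^-$ instead. By Lemma 3 there are $e^{O(E)}$ tuples $(V_i)$. For each of them, independence and $q_{i+1}=2q_i$ give

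$$\mathbb E\Big[(3/2)^{\sum|V_i\cap Z^+_{i+1}|}\,\mathbb 1(V_i\cap Z_i^+=\varnothing\text{ for all }i)\Big]\le\prod\big((1-q_i)(1+q_i)\big)^{|V_i|}\le1.$$

So $\Pr(\mathcal E)\le e^{O(E)}(2/3)^{t/2}$. For a suitable $t=O(E)$ we get $\Pr(\mathcal B)<1/2$. Since $V(T_i,x)$ avoids $T_i$, this proves the lemma. □

Fix these chains, and order each large layer so that its sets $T_i$ are initial segments. From now on, $\mathcal T$ consists of the initial segments of size at least $d$, each with at most one further neuron added.

### C.2 Scales and classes

For a list of a large layer, let $\Lambda$ be the set of sums of at most $6n$ terms $\pm\log|\det B|$. Although $\Lambda$ is large and the weights are arbitrary, its elements have few orders of magnitude.

**Lemma 5.** *With $m=n^3$, there are no $\lambda_1,\dots,\lambda_m\in\Lambda$ with $|\lambda_1|\ge2m$ and $|\lambda_{i+1}|\ge3|\lambda_i|$ for all $i$.*

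**Proof:** Write $e^{\lambda_i}=|P_i/Q_i|$, where $P_i,Q_i$ are products of determinants. Regard them as integer polynomials in the at most $n^2$ entries of the list. For $J\subseteq\{1,\dots,m\}$ put $F_J=\prod_{i\in J}P_i\prod_{i\notin J}Q_i$.

These $2^m$ polynomials have degree at most $6n^2m$, so together they involve $e^{O(n^2\log n)}$ monomials. Their coefficients are at most $e^{6n^3m}$ in absolute value. Hence their $2^{2^m}$ subset sums take at most $\exp(e^{O(n^2\log n)})<2^{2^m}$ values. This yields a nontrivial identity $\sum_J\varepsilon_JF_J=0$ with $\varepsilon_J\in\{0,\pm1\}$.

Evaluate the identity at the list, where no $F_J$ vanishes. Its largest term is at most $2^m$ times another of its terms. Thus

$$\Big|\sum_{i\in J}\lambda_i-\sum_{i\in J'}\lambda_i\Big|\le m\log2$$

for some $J\ne J'$. The growth assumption makes the left side at least $m$, a contradiction. □

Take $M^2$, together with every power $M^j$, $j\ge2$, such that $M^{j-2}\le|\lambda|\le M^{j+2}$ for some $\lambda\in\Lambda$. Add one larger power of $M$ that exceeds twice every slack of this list on $X$. By Lemma 5 we obtain $O(n^3)$ *scales* $\theta_1=M^2<\theta_2<\cdots$. Put $\theta_0=M$ and $\delta_k=\theta_k/M^3$.

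Level $k\ge1$ is *regular* if $\theta_k=M\theta_{k-1}$, and is a *gap* otherwise. Level 1 is regular. By construction,

$$\text{at a gap }k,\text{ no }\lambda\in\Lambda\text{ satisfies }\ \theta_{k-1}/M\le|\lambda|\le M\theta_k.\tag{6}$$

Fix a type and a large layer. Take a minimum spanning tree, for the weights $\tilde s$, of the union of the graphs $\Gamma(B(T,x),T)$, $T\in\mathcal T$. By Lemma 3 it can be chosen constant on the type. Choose constants $\pi_a$ with $\pi_a-\pi_b=\log|c_{ab}|$ on its edges, and put $v_a=u_a-\pi_a$. The slack of a tree edge is then $v_a-v_b$.

Split each type into *classes* by comparing every difference $v_a-v_b$, in every large layer, with all the numbers $j\delta_k$, where $k\ge1$ and $|j|\le M^4$. The signs of $\langle a,x\rangle$ are fixed on a type, so these are $n^{O(1)}$ linear tests. The total number of classes is therefore

$$N=e^{O(E)}.\tag{7}$$

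A *link at $x$* is an edge of some $\Gamma(B,T)$, where $T\in\mathcal T$ and $B$ is any $K$-basis of $T$ at $x$. Two neurons are *$k$-linked at $x$* if they are joined by a path of links with slacks at most $3\theta_k$.

**Lemma 6.** *Let $x,x'$ be in one class, and let $g=u_a-u_b-\lambda$ with $\lambda$ constant.*

1. *If $a,b$ are $k$-linked at $x$ and $k\ge1$, then $|g(x)-g(x')|<\delta_k$.*
2. *Suppose in addition that $k$ is a gap, $|g(x)|\le3n\theta_k$, and $\lambda$ is a sum of at most $4n$ terms $\pm\log|\det B|$. Then either $|g(x)-g(x')|<\delta_{k-1}$, or $g(x)$ and $g(x')$ have the same sign and absolute values at least $(M-1)\theta_{k-1}$.*
3. *If $g$ is the slack of a link at $x$ and $g(x)>3\theta_1$, then $g(x')>2\theta_1$.*

**Proof:** If $a,b$ are $k$-linked, Lemma 2 joins them in the union graph by a path with $\tilde s$-weights at most $3\theta_k+4K$. The path in the minimum spanning tree obeys the same bound, and its $\tilde s$-weights are nonnegative. Hence $|v_a-v_b|\le4n\theta_k<M\theta_k$ at $x$. The definition of a class gives part 1.

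For part 2, write $g=v_a-v_b+\mu$. Then $\mu\in\Lambda$ and $|\mu|\le7n\theta_k$, so Eq. 6 gives $|\mu|<\theta_{k-1}/M$. Now use the comparisons of $v_a-v_b$ with the multiples of $\delta_{k-1}$ in $[-M\theta_{k-1},M\theta_{k-1}]$.

For part 3, take the least $k$ with $g(x)\le3\theta_k$. Apply part 1 if $k$ is regular and part 2 if it is a gap. □

## D Proof of Theorem 1

By Section B it suffices to prove Proposition 1. We build the tree from small subtrees whose depths are paid for by eliminating classes.

### D.1 Blocks

Let $R\subseteq X$ be the set of inputs reaching the current node, and let $W(R)$ be the number of classes meeting $R$. A subtree rooted there is a *block* if each of its leaves, at relative depth $h$ and with input set $R'$, satisfies

$$W(R')\le12\cdot2^{-h}\,W(R).\tag{8}$$

A single test is a block. Multiplying Eq. 8 along a path shows that an input passing through $t$ blocks undergoes at most $\log_2N+t\log_212$ tests. By Eq. 7, it suffices to use $O(E)$ blocks per input.

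We use the theorem of Gilbert and Moore [15]. For positive weights $\omega_1,\dots,\omega_m$, there is a binary search tree with its leaves in this order and with leaf $j$ at depth at most $\log_2(\sum_i\omega_i/\omega_j)+2$.

Suppose that a search has ordered outcomes separated by nested halfspaces on $R$, and that each class meets at most two outcomes. Weighting each outcome by the number of classes it meets makes the search a block. In particular, if $a,b$ have known signs and are $k$-linked throughout $R$, then Lemma 6 lets one block *measure* $u_a-u_b$, that is, confine it to an interval of length $\delta_k$.

We need one more kind of block.

**Lemma 7.** *Let $f_0,\dots,f_m$, with $1\le m\le n^2$, be linear forms that are positive on $R$. Put $\sigma_j=\log(f_0/f_j)$ and let $\theta\ge n^5$. Suppose that $|\sigma_j(x)-\sigma_j(x')|\le\theta/n^5$ whenever $x,x'\in R$ share a class and $\sigma_j(x)\le2\theta$. Then one block either selects a $j\ge1$ with $\sigma_j\le2\theta$, or certifies that $f_1+\dots+f_m<me^{-\theta}f_0$.*

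**Proof:** Choose a representative in $R$ of each class meeting $R$. For $\tau\in[\theta,2\theta]$, call a class *bad* if some $\sigma_j$ at its representative is within $\theta/n^5+\log m$ of $\tau$. A uniformly random $\tau$ makes a given class bad with probability at most $1/(m+1)$. Fix $\tau$ with at most $W(R)/(m+1)$ bad classes.

Search among the outcomes $1,\dots,m+1$. At the cut after $j$, go left if

$$f_1+\dots+f_j\ge je^{-\tau}f_0 .$$

The path to a leaf includes the tests at its adjacent cuts. Thus outcome $j\le m$ implies $f_j\ge e^{-\tau}f_0$, and outcome $m+1$ gives the certificate.

On a class that is not bad, each $\sigma_j$ stays below $\tau-\log m$ or stays above $\tau$. The class therefore reaches a single outcome whatever the shape of the search tree, namely the first $j$ of the former kind, or $m+1$ if there is none.

Give each outcome the number of such classes assigned to it, plus the number of bad classes, plus $W(R)/(m+1)$. These weights sum to at most $3W(R)$, so the Gilbert–Moore tree satisfies Eq. 8. □

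### D.2 Processing one layer

If $n_\ell\le d$, test all the signs of the layer. These layers use $O(E)$ tests in total.

Consider a large layer, with the signs of all earlier layers known. Write $\operatorname{osc}g$ for the maximum minus the minimum of $g$ on the current set $R$. Given a basis $B$ whose signs are constant on $R$, call its members *settled*. Another neuron $a$ is *settled* if its sign is constant on $R$ and it has an *anchor* $b\in B$ such that, throughout $R$,

$$\operatorname{osc}(u_a-u_b)\le1,\qquad|s^B_{ab}|\le n,\qquad s^B_{ab'}\ge-n\quad\text{for all }b'\in B.\tag{9}$$

**Statement:** At stage $i$ we have a basis $B_i\subseteq T_i$ for which all of $T_i$ is settled. If $i<I$, the number $k_i$ of unsettled neurons in $T_{i+1}$ is at most $|V(T_i,x)\cap T_{i+1}|$ for every $x\in R$.

**Base Case:** Test the signs in $B_0=T_0$. The graph $\Gamma(B_0,T_0)$ has no edges, so every other neuron is uncovered, and the statement holds.

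**Inductive Step:** Put $T=T_{i+1}$. We reach stage $i+1$ with $O(d+k_i)$ blocks. First test the signs of the $k_i$ unsettled neurons of $T$. Every $y_a$, $a\in T$, is now a linear form on $R$.

*Step 1: find a $K$-basis of $T$.* Start from $B=B_i$, and insert the unsettled neurons in order. To insert $a$, write the linear dependence $\sum_{e\in B\cup\{a\}}\gamma_ee=0$. Apply Lemma 7 with $f_e=|\gamma_e|y_e$, $f_0=\sum_ef_e$ and $\theta=n^5$. The certificate is impossible, so some $e$ is selected. Replace $B$ by $(B\cup\{a\})\setminus\{e\}$.

In the new basis, the slacks of $e$ are at least $-2n^5$. Substituting its expansion lowers the bound on the other slacks by at most $2n^5+1$. So $B$ remains a $4n^6$-basis of the settled and inserted neurons of $T$.

We must check the hypothesis of Lemma 7. At a given $x$, let $f_{e^*}$ be the largest of the terms $f_e$. The same substitution shows that $(B\cup\{a\})\setminus\{e^*\}$ is a $K$-basis at $x$ of the initial segment ending in $a$. Thus each $\log(f_{e^*}/f_e)$ is the slack of a link at $x$. By Lemma 6, on passing to $x'$ in the same class, it either changes by less than $1/M$ or exceeds $2\theta_1$ at both points. Hence each $\sigma_e$ with $\sigma_e(x)\le2n^5$ changes by at most $3/M$, as required.

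From now on $B$ denotes the final basis.

*Step 2: group the neurons by scale.* The level-0 *clusters* are the members of $B_i$, each with the settled neurons of $T$ anchored to it, and the unsettled neurons as singletons. There are $d+k_i$ of them. We merge clusters level by level, maintaining two properties throughout $R$.

- **(a)** Each level-$k$ cluster has a specified spanning tree of links with slacks at most $3\theta_k$.
- **(b)** For $k\ge1$, every edge of $\Gamma(B,T)$ between different level-$k$ clusters has slack at least $\theta_k/2$.

At level 0, use the edges to the anchors. Each is a link because $B_i$ is a $K$-basis of $T_i\cup\{a\}$.

On each cluster choose constants $\hat\pi_a$ so that $\hat v_a=u_a-\hat\pi_a$ has $\hat v_a-\hat v_b$ equal to the slack on every tree edge. By (a), we have $|\hat v_a-\hat v_b|\le3n\theta_k$ within a level-$k$ cluster. Each cluster has a representative. At level 0 this is its anchor or its only member, and a merged cluster inherits the representative of one of its parts.

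Let $U$ be a cluster with representative $r$. Its *outgoing* edges are the edges $e=(a,b)$ of $\Gamma(B,T)$ with $a\in U\setminus B$ and $b\in B\setminus U$. For these edges put

$$f_0=y_r,\qquad f_e=|c^B_{ab}|\,e^{\hat\pi_r-\hat\pi_a}\,y_b,\qquad\text{so that}\qquad\sigma_e=s^B_{ab}-(\hat v_a-\hat v_r).$$

If $U$ was formed below level $k$, then $|\sigma_e-s^B_{ab}|\le\theta_k/4$. In that case $\sigma_e(x)\le2\theta_k$ implies that $r$ and $b$ are $k$-linked at $x$, and so

$$|\sigma_e(x)-\sigma_e(x')|<\delta_k\quad\text{for }x'\in R\text{ in the class of }x.\tag{10}$$

When $U$ is formed, find its *label*. This is the least later level $k$ with $\sum_ef_e\ge n^2e^{-\theta_k}f_0$, or one more than the last level if there is none. These tests are nested. Label $k$ at $x$ gives some $\sigma_e(x)\le\theta_k$, so by Eq. 10 the label at $x'$ is at most $k+1$. A class thus meets at most two outcomes, and finding the label is a block.

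At level $k$, take in turn each level-$(k-1)$ cluster $U$ with label $k$. Apply Lemma 7, with $\theta=\theta_k$, to its outgoing edges that leave the group into which $U$ has so far been merged. Eq. 10 supplies the hypothesis. If an edge is selected, merge along it and repeat. Stop when the certificate is returned or no such edge remains. The resulting groups are the level-$k$ clusters. Those that did not change keep their labels.

Selected edges have slack at most $3\theta_k$, which gives (a). Every remaining edge between clusters has $\sigma_e>\theta_k-2\log n$, by a label or a certificate, which gives (b). At the last level (b) forces a single cluster, since $|T|>d$.

A cluster with label $k$ always takes part in a merge at level $k$, because its label rules out the certificate on its full set of outgoing edges. Fewer than $2(d+k_i)$ clusters are ever formed. Each costs one label and at most one certificate, and each selection causes a merge. This step uses $O(d+k_i)$ blocks.

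*Step 3: measure within the clusters.* For each level-$k$ cluster formed by a merge, measure the difference between its representative and the representative of each of its parts to within $\delta_k$. Summing these errors and using Eq. 9 gives

$$\operatorname{osc}(u_a-u_b)\le2+4\delta_k\quad\text{within a level-}k\text{ cluster},\ k\ge1.\tag{11}$$

If $k$ is a gap, we also compare the representatives of the parts at the lower scale. Put $\vartheta=\theta_{k-1}$ and $\delta=\delta_{k-1}$. Process the representatives one at a time, keeping a list of *leaders* whose $\hat v$-values have a known order and are at least $\vartheta$ apart. The first representative is a leader. For each later representative $r$:

1. Locate $\hat v_r$ among the leaders.
2. For each of its at most two neighboring leaders $l$, locate $\hat v_r-\hat v_l$ among the multiples of $\delta$ in $[-n^3\vartheta,n^3\vartheta]$.
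3. Make $r$ a leader if these tests certify distance at least $\vartheta$ from its neighbors. Otherwise attach it to a leader within distance $\vartheta$.

By part 2 of Lemma 6, two points of one class have equal or adjacent outcomes in each search. So all the searches are blocks, and Step 3 uses $O(d+k_i)$ of them.

The difference between any two consecutive leaders has been located. Therefore, for any two representatives $r,r'$ of the parts,

$$\hat v_r-\hat v_{r'}\ \text{ has oscillation at most }(n+2)\delta,\ \text{ or has constant sign and absolute value at least }(n^3-2)\vartheta.\tag{12}$$

Let $R_1$ be the input set at this point. We record the following consequence.

**(c)** *Let $a,b$ be separated at level $k\ge1$ and joined at level $k+1$. Let $g=u_a-u_b-\lambda$, where $\lambda$ is a sum of at most four terms $\pm\log|\det B'|$. If $g\ge\theta_k/8$ somewhere on $R_1$, then $g\ge\theta_k/16$ throughout $R_1$.*

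If $k+1$ is regular, this follows from Eq. 11. Otherwise write $g=\hat v_a-\hat v_b+\mu$ with $\mu\in\Lambda$, and apply Eq. 6.

- If $|\mu|>M\theta_{k+1}$, then $\mu$ dominates the other terms. It must be positive, and $g>\theta_k$ throughout.
- If $|\mu|<\theta_k/M$, let $r,r'$ represent the level-$k$ clusters of $a,b$. Then $g-(\hat v_r-\hat v_{r'})$ has absolute value at most $7n\theta_k$ and oscillation at most $2+4\delta_k$. Either alternative in Eq. 12 gives (c).

*Step 4: settle the covered neurons.* Take any $z\in R_1$, put $B'=B(T,z)$, and let $a\notin B'$ be covered by $T$ at $z$. Write $t_b=|c^{B'}_{ab}|y_b$. Let $b_0$ maximize $t_b(z)$, and let $U$ be the level-1 cluster of $b_0$. At $z$ we have $|s^{B'}_{ab_0}|\le\log d$. We claim that, throughout $R_1$,

$$t_b/t_{b_0}\le e^3\quad(b\in U),\qquad t_b/t_{b_0}\le e^{-M}\quad(b\notin U).\tag{13}$$

The first bound follows from Eq. 11. For the second, let $k\ge1$ be the last level separating $b$ from $b_0$. By (b) and Lemma 2, every path from $b_0$ to $b$ in $\Gamma(B',T)$ has an edge of slack at least $\theta_k/2-3K$ at $z$. Since $a$ is covered, $s^{B'}_{ab}(z)\ge\theta_k/2-5K$. Hence $\log(t_{b_0}/t_b)\ge\theta_k/4$ at $z$, and (c) proves the claim.

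Define

$$h_a=\frac{\langle a,x\rangle}{c^{B'}_{ab_0}\langle b_0,x\rangle}=\sum_{b\in B'}\pm\frac{t_b}{t_{b_0}} .$$

The signs in the sum are constant on $R_1$, and $|h_a(z)|\ge1/d$. Suppose that, on some subset of $R_1$, all differences $u_b-u_{b'}$ between members of $B'$ in a common level-1 cluster have oscillation at most $\varepsilon\in[1/M,1]$. Then Eq. 13 gives, on that subset,

$$\operatorname{osc}h_a\le30d\varepsilon.\tag{14}$$

We apply this twice. First fix any $z\in R_1$. In each level-1 cluster, measure the differences from one member of $B'$ to the others to within $\delta_1=1/M$. This takes at most $d$ blocks. Let $R_2$ be the resulting input set.

Every $a\in T\setminus B'$ is covered. By (b) and Lemma 2, it lies in the level-1 cluster of its $b_0$. So Eq. 11 gives $|h_a|\ge e^{-3}/d$ on $R_1$. Eq. 14 with $\varepsilon=2/M$ then gives $\operatorname{osc}(u_a-u_{b_0})\le n^3/M$ on $R_2$. Thus all differences within a level-1 cluster have oscillation at most $3n^3/M$ on $R_2$.

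Next choose $z'\in R_2$ to minimize $|V(T,z')\cap T_{i+2}|$, or arbitrarily if $i+1=I$. Set $B_{i+1}=B(T,z')$. For every $a\notin B_{i+1}$ covered at $z'$, Eq. 14 now gives $\operatorname{osc}h_a\le n^{-5}$ on $R_2$, while $|h_a(z')|\ge1/d$. So the sign of $a$ is constant on $R_2$, and $\operatorname{osc}\log|h_a|\le1$. Together with Eq. 13, this gives Eq. 9 with anchor $b_0$.

Every neuron covered at $z'$ is therefore settled, including all of $T$. The choice of $z'$ completes the inductive step.

**Conclusion:** At stage $I$ all the signs of the layer are known. By Lemma 4, each input passes through $O(E)$ blocks over all the layers together. The same $N$ classes serve every layer, so the depth is at most $\log_2N+O(E)=O(E)$. This proves Proposition 1 and Theorem 1. □

## E Proof of Theorem 2

**Theorem 2** *Some sum of at most $m$ ReLUs requires depth $\Omega(\min\{m,p\log2p\})$ on $[-1,1]^p$, even with polynomial leaves.*

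**Proof:** The function $\sum_{j\le\min(m,p)}\operatorname{ReLU}(x_j)$ requires $2^{\min(m,p)}$ leaves, because a leaf with nonempty interior cannot cross a kink. This settles the cases $m\le250p$ and $p=O(1)$. Assume from now on that $m>250p$ and $p$ is large.

Let $k=\min\{\lfloor m/2\rfloor,p^2\}$, and draw $a_1,\dots,a_k$ independently and uniformly from $[-1,1]^p$. Put

$$F(\mathbf x)=\sum_{i=1}^k\big[\operatorname{ReLU}(\langle a_i,\mathbf x\rangle-1)+\operatorname{ReLU}(-\langle a_i,\mathbf x\rangle-1)\big].$$

The zero set of $F$ is the polyhedron $\Delta=\{\mathbf x:|\langle a_i,\mathbf x\rangle|\le1\text{ for all }i\}$. We show that $\Delta$ has large volume, while every polytope with few facets inside it is much smaller.

Let $\rho=(10p\log p)^{-1/2}$ and $Q=[-\rho,\rho]^p$. By Hoeffding's inequality, each pair of constraints removes at most a fraction $2p^{-5}$ of $Q$. For every choice of the $a_i$, therefore,

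$$\operatorname{vol}(\Delta\cap Q)\ge\rho^p.\tag{15}$$

Put $q=\lfloor k/31\rfloor\ge4p$. Let $\mathcal P$ be the family of polytopes in $Q$ with at most $q$ facets and volume at least $p^{-0.6p}$. We claim that, with positive probability, $\Delta$ contains no member of $\mathcal P$.

By John's theorem [16], every $P\in\mathcal P$ can be written as $P=z+AP_0$, where $P_0$ contains the unit Euclidean ball and lies in the ball of radius $p$. Write $P_0=\{y:\langle h_j,y\rangle\le1,\ j\le q\}$. The vectors $z,h_j$ and the operator $A$ all have norm at most 1, since $Q$ lies in the unit ball. So $P$ is described by at most $2pq$ parameters in $[-1,1]$.

Divide the parameter space into cubes of side $p^{-4}$, and keep one member of $\mathcal P$ from each occupied cube. The resulting family $\mathcal N$ has at most $p^{10pq}$ members.

Suppose $P$ and $P'$ come from the same cube. For $y\in P'_0$ we have $y/(1+p^{-5/2})\in P_0$. Consequently each point of $P'$ lies within

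$$p^{-3/2}+p^{-2}+p^{-7/2}\le p^{-1/2}$$

of $P$. Since $\|a_i\|\le\sqrt p$, the inclusion $P\subseteq\Delta$ implies $|\langle a_i,\cdot\rangle|\le2$ on $P'$ for every $i$.

For a fixed $P'\in\mathcal N$, the vectors satisfying this last inequality form the body $2C^\circ$, where $C=\operatorname{conv}(P'\cup-P')$. The Blaschke–Santaló inequality [16] says that $\operatorname{vol}(C)\operatorname{vol}(C^\circ)$ is at most the squared volume of the unit ball, which is at most $(2\pi e/p)^p$. Hence one random $a_i$ lies in $2C^\circ$ with probability at most

$$(2\pi e/p)^p\,p^{0.6p}\le p^{-p/3}.$$

The union bound over $\mathcal N$ is $p^{10pq-kp/3}<1$, which proves the claim. Fix vectors for which it holds.

Suppose a tree of depth $D\le\min\{q-2p,\ (p\log p)/20\}$ computes $F$ on $Q$. By Eq. 15, some leaf meets $\Delta\cap Q$ in volume at least $2^{-D}\rho^p\ge p^{-0.6p}$. Its polynomial vanishes on an open set, so it is identically zero. The closure of the part of this leaf in $Q$ is then contained in $\Delta$. It has at most $D+2p\le q$ facets, so it belongs to $\mathcal P$, a contradiction.

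Since $q-2p\ge k/124$, the theorem follows. □

## F Proof of Theorem 3

**Theorem 3** *If every $n_\ell\ge3$, the worst-case optimal depth is $\Theta(H+G)$, with $H$ and $G$ as in Eq. 1.*

**Proof:** *Upper bound.* The sequence $r_\ell$ is nonincreasing. Group consecutive layers with the same value of $\lfloor\log_2r_\ell\rfloor$, and process the groups in order. Let $r$ be the first value of $r_\ell$ in a group.

On each leaf built for the earlier groups, the input to this group is an affine function of $\mathbf x$ of rank at most $r$. We may therefore apply Theorem 1 in dimension $r$, or simply test all the neurons of the group. The better of the two costs at most a constant times the group's contribution to $H$, plus

$$O\big(\min\{\text{number of neurons in the group},\ r_e\log2r_e\}\big),$$

where $e$ is the last layer of the group.

The groups with $r_e\log2r_e\le G$ contribute $O(G)$ to these minima, by a geometric sum. The other groups form an initial run. If $e$ is the last layer of that run, Eq. 1 forces $n_1+\dots+n_e\le G$. The total depth is $O(H+G)$.

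*Lower bound $\Omega(H)$.* We use the folding construction of [4]. Extend the definition of $r_\ell$ to $\ell=L+1$, and put

$$m_\ell=\max\{1,\lfloor r_{\ell+1}/3\rfloor\},\qquad k_\ell=\lfloor(n_\ell-1)/m_\ell\rfloor\ge2 .$$

A zigzag that maps each of $k$ equal subintervals of $[0,1]$ onto $[0,1]$ is a linear combination of $k$ ReLUs. Let layer $\ell$ apply the $k_\ell$-piece zigzag to each of the first $m_\ell$ coordinates. One further neuron carries the sum of the folded coordinates that have been dropped. The output adds this sum to the remaining coordinates.

On the unit cube the output is $\sum_{j\le m_1}g_j(x_j)$, where $g_j$ is a zigzag with $\prod_{\ell:\,m_\ell\ge j}k_\ell$ pieces. No leaf with nonempty interior crosses a kink, so the tree has at least $\prod_\ell k_\ell^{m_\ell}$ leaves. Considering $n_\ell\ge r_\ell$ and $n_\ell<r_\ell$ separately gives $m_\ell\log k_\ell=\Omega(r_\ell\log(1+n_\ell/r_\ell))$. The depth is therefore $\Omega(H)$.

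*Lower bound $\Omega(G)$.* Let $\ell$ attain the maximum in Eq. 1. If $r_\ell<6$, then $G=O(1)$ and the previous bound suffices. Otherwise use only $p'=\lfloor r_\ell/3\rfloor$ input coordinates, restricted to $[-1,1]^{p'}$.

In each layer before $\ell$, reserve $p'$ neurons to carry the nonnegative values $x_j+1$. In every layer, reserve one neuron to carry a nonnegative running sum. At least half of the neurons in layers $1,\dots,\ell$ remain free, and each can compute the ReLU of any affine function of the $p'$ coordinates. The network can thus compute the function of Theorem 2 with $m\ge(n_1+\dots+n_\ell)/2$. It requires depth $\Omega(G)$. □

## G Implementation Detail

Theorem 3 can replace the tree in the simulation of networks by PAM [1, Appendix E]. Give every split the same buffer width $U$, set the global and internal value functions to zero, and divide the affine function of a leaf at depth $h$ by $(2U)^h$. Outside the buffers, exactly one leaf receives nonzero attention, and the module returns the network's output. If the input distribution has a density, the probability of the buffers tends to zero with $U$. So a PAM of depth $O(H+G)$ agrees with the network with probability arbitrarily close to one. Our lower bounds concern exact computation by hard trees, and we do not claim them for this probabilistic notion.

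The trees of Theorem 1 are deterministic, but their construction uses class counts and a compactness argument. It gives no polynomial-time algorithm and no bound on the bit length of the tests. The number of leaves can be exponential in the depth, as Section F shows is sometimes unavoidable. Finally, Theorem 3 is tight for an architecture, and a particular network of that architecture may have a much shallower tree.
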